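\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\title{A generically exact equitable partition bound for linear multi-agent systems over undirected matrix-weighted signed networks}
\author{Claude}
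\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The controllable subspace of identical linear agents is studied on a connected undirected signed graph with semidefinite matrix weights, for nonzero coupling and input matrices. Firstly, the equitable partition bound is freed from its compatibility condition on the coefficient matrices and sharpened to a formula in the Jordan structure of one agent and the signs and ranks of the quotient graph. Secondly, for almost every feedback gain, the new bound is attained by almost all reweightings that preserve the signs, the ranks and the partition. The gains for which this holds on every graph are characterized by a rank test on one agent, and no gain is excluded when the weights are definite. Thirdly, for every gain, a necessary and sufficient condition is given for the existence of controllable weights with prescribed signs and ranks. Finally, the formula is extended to switching topologies with a common equitable partition and, for controllable agents, to observability.
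\end{abstract}

\section{Introduction}

In a leader-follower network, a few agents receive external inputs and the others are moved only through their neighbors. The controllable subspace consists of the configurations that the leaders can produce. Since the work of Tanner \cite{tanner}, much effort has gone into reading this subspace off the graph. The main tool for upper bounds is the equitable partition (EP), because agents in one cell cannot be steered apart \cite{rahmani,zcc}.

Pan et al.\ \cite{pan} carried this tool over to single integrators with positive semidefinite $d\times d$ weights. They showed that a partition with $s$ cells bounds the controllable dimension by $sd$, and observed that singular weights can lower the dimension. Zhao, Ji, Liu and Lin \cite{source} treated signed weights and general linear agents. Their main theorem places the controllable subspace in the image of $P_\pi(I_s\otimes C)$, where $P_\pi$ is the characteristic matrix and $C$ the input matrix. It requires a matrix $Q$, which exists only if $\im C$ is invariant under the agent dynamics and the quotient couplings. Later work uses partitions for strong structural controllability \cite{zhao26} and for networks with failing channels \cite{lan}, and the upper bound there is again given by the characteristic matrix. In \cite{lan} it is shown to be exact when the coordinates decouple and a distance bound happens to meet it.

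A second line of work asks what holds for almost all weights. Hosoe \cite{hosoe} found the generic controllable dimension when all nonzero entries of the system are independent, which is not the case for a Laplacian. Algebraic tests for dependent parameters are given in \cite{cm,zz}. Closest to the present problem are the criteria of Zhang et al.\ \cite{zxgz,zxz} for unsigned diffusive networks whose weights are full or diagonal matrices with independent entries. These criteria concern complete controllability. They do not give the dimension of the controllable subspace, and they do not cover semidefinite weights of prescribed rank.

This paper finds the dimension that a network with a given EP generically has. The graph is undirected and connected, the agents are identical, and the coupling and input matrices are nonzero. The contributions are the following.

(1) An upper bound $\Delta\le sd$ is proved without the matrix $Q$ (Theorem~\ref{t:bound}). The accompanying inclusion refines Theorem 1 of \cite{source}. The improvement can approach a factor of $d$.

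(2) The bound is attained by almost all reweightings if the feedback gain is \emph{regular}, and for every gain if the weights are definite (Theorem~\ref{t:exact}). Almost every gain is regular, and so is the gain of the first-order model. For any other gain there is a graph on which the bound is never attained (Theorem~\ref{t:conv}).

(3) For every gain, the signs and ranks that admit a controllable network are characterized (Corollary~\ref{c:iff}). On unsigned graphs, the condition on the graph is the existence of edge-disjoint spanning trees.

(4) The formula is extended to switching topologies with a common EP (Theorem~\ref{t:sw}), and to observability when each agent is controllable through its coupling (Theorem~\ref{t:obs}).

Several ideas in the proofs are borrowed. Treating fixed and parameter-dependent modes separately is standard \cite{cm,zz,zxz}. The link between generic vectors on edges and unions of matroids comes from \cite{lovasz} and from rigidity theory \cite{whiteley}. For a single matrix, a generic perturbation of rank $j$ is known to remove the $j$ largest Jordan blocks \cite{md}. The new step is to count the modes that can be moved in a whole network, although a symmetric weight ties the direction in which an edge acts to the direction that it measures.

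Sections 2 and 3 contain the preliminaries and the model. Section 4 treats fixed topologies, Section 5 switching topologies and Section 6 observability. Examples are given in Section 7, and Section 8 concludes.

\section{Notations and Preliminaries}

Standard basis vectors are written $\varepsilon_a$. The smallest $A$-invariant subspace containing the columns of $X$ is $\langle A\mid X\rangle$. Real spaces are complexified whenever eigenvalues are discussed. ``Almost all'' refers to Lebesgue measure. A nonzero complex polynomial is nonzero at almost every real point. Hence a matrix that depends polynomially on parameters has, for almost all real parameters, the largest rank that it takes for complex ones.

Graph theory: $G=(V,E,\cA)$ is an undirected graph on $V=\{1,\dots,n\}$. An edge $\{i,j\}$ has a sign $\sigma_{ij}=\pm1$ and a nonzero symmetric weight $\cA_{ij}=\cA_{ji}\in\RR^{d\times d}$ with $|\cA_{ij}|:=\sigma_{ij}\cA_{ij}\succeq0$. The Laplacian is
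\[
L=\sum_{\{i,j\}\in E}(\varepsilon_i-\sigma_{ij}\varepsilon_j)(\varepsilon_i-\sigma_{ij}\varepsilon_j)^T\otimes|\cA_{ij}|.
\]
A signed graph, possibly with loops and parallel edges, is \emph{balanced} if its vertices can be given signs $\varsigma_a=\pm1$ so that each edge between $a$ and $a'$ has sign $\varsigma_a\varsigma_{a'}$. For a partition $\pi=\{V_1,\dots,V_s\}$ of $V$, the characteristic matrix $P_\pi$ has block $(i,a)$ equal to $I_d$ if $i\in V_a$ and to zero otherwise.

Matroids: the following published results are used.

\begin{lemma}\label{l:mat}
Let $\hat E$ be a finite set.

(i) (Rado \cite{rado}; see also \cite{lovasz}.) For subspaces $Z_f$, $f\in\hat E$, of a finite-dimensional space, the largest rank of a family $z_f\in Z_f$ is $\min_{J\subseteq\hat E}\big(\dim\sum_{f\in J}Z_f+|\hat E\setminus J|\big)$.

(ii) (Matroid union \cite[Ch.~42]{schrijver}.) For nonzero vectors $b_f$, $f\in\hat E$, the largest size of a union of $j$ linearly independent subfamilies is
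$\rho(j)=\min_{J\subseteq\hat E}\big(j\rank(b_f)_{f\in J}+|\hat E\setminus J|\big)$.

(iii) (Dias da Silva \cite{dds}.) In (ii), there are disjoint independent subfamilies $\cI_1,\cI_2,\dots$ with $|\cI_1|+\dots+|\cI_j|=\rho(j)$ for every $j$.
\end{lemma}

Jordan structure: let $A$ act on a finite-dimensional space $Y$, let $\lambda\in\CC$ and put $\tau=A-\lambda I$. For $k\ge1$ set
\[
Y^{[k]}=\tau^{k-1}Y/\tau^kY,\qquad w_{\lambda k}(Y)=\dim Y^{[k]}=\dim(\ker\tau\cap\tau^{k-1}Y).
\]
This is the number of Jordan blocks at $\lambda$ of size at least $k$. Thus $\sum_kw_{\lambda k}(Y)$ is the algebraic multiplicity of $\lambda$. The next inequalities are of the usual interlacing type.

\begin{lemma}\label{l:weyr}
Let $Y'=\langle A\mid y_1,\dots,y_h\rangle\subseteq Y$, and let $c$ be the rank of the classes of $\tau^{k-1}y_1,\dots,\tau^{k-1}y_h$ in $Y^{[k]}$. Then
\[
w_{\lambda k}(Y')\le\min\{h,w_{\lambda k}(Y)\},\qquad
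w_{\lambda k}(Y)-h\le w_{\lambda k}(Y/Y')\le w_{\lambda k}(Y)-c.
\]
In particular, $w_{\lambda k}$ does not increase on passing to a quotient.
\end{lemma}
\begin{proof}
We have $\dim(\ker\tau\cap Y')=\dim Y'/\tau Y'\le h$, which gives the first inequality. The space $(Y/Y')^{[k]}$ is the quotient of $Y^{[k]}$ by the image of $Y''=Y'\cap\tau^{k-1}Y$. This image contains the classes of the $\tau^{k-1}y_i$. It is also a quotient of $Y''/\tau Y''$, whose dimension is $\dim(\ker\tau\cap Y'')\le h$.
\end{proof}

\section{Signed Networks of General Linear Agents}

The model is that of \cite{source}. Agents $1,\dots,m$ are leaders, where $1\le m<n$, and
\[
\dot x_i=Ax_i+BK\sum_{j:\{i,j\}\in E}\big(\cA_{ij}x_j-|\cA_{ij}|x_i\big)+Cy_i,
\]
with $y_i=0$ for $i>m$. Here $A\in\RR^{d\times d}$, $B\in\RR^{d\times p}$, $C\in\RR^{d\times q}$, and $K\in\RR^{p\times d}$ is the feedback gain. With $F=BK$, the network is
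\begin{equation}\label{e:sys}
\dot x=\tilde Lx+\tilde My,\qquad \tilde L=I_n\otimes A-(I_n\otimes F)L,\qquad \tilde M=[\varepsilon_1,\dots,\varepsilon_m]\otimes C.
\end{equation}
Its controllable subspace is $\cW=\langle\tilde L\mid\tilde M\rangle$. The following assumption is in force throughout.

\begin{asm}\label{a:1}
$G$ is undirected and connected, $F\ne0$ and $C\ne0$.
\end{asm}

A disconnected network is the direct sum of its components, and the cases $F=0$ and $C=0$ are trivial. The agent enters the results through three spaces on which $A$ acts:
\[
R=\langle A\mid F\rangle,\qquad S=\langle A\mid C\rangle,\qquad \bar R=(R+S)/S\cong R/(R\cap S).
\]
Write $w_{\lambda k}=w_{\lambda k}(R)$, $\bar w_{\lambda k}=w_{\lambda k}(\bar R)$, $g_\lambda=w_{\lambda1}$ and $g=\max_\lambda g_\lambda$.

\section{Controllability and Equitable Partitions}

This section first reduces system \eqref{e:sys} to a quotient. The upper bound is then derived, the role of the gain is examined, and the bound is shown to be attained.

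\begin{de}[\cite{source}]
Let $d^\sigma(i,V_{a'})$ be the sum of $|\cA_{ij}|$ over the edges of sign $\sigma$ from $i$ to $V_{a'}$. The partition $\pi$ is an EP if $d^\sigma(i,V_{a'})$ depends only on $\sigma$, $a'$ and the cell of $i$.
\end{de}

As the inputs must respect the partition, every EP below has $V_a=\{a\}$ for $a\le m$. The partition into singletons is always an EP, so the results also apply to networks without any symmetry.

\begin{de}
The signed quotient $G/\pi$ has vertices $1,\dots,s$. Its edge set $E_\pi$ contains $e=(a,a',\sigma)$, $a\le a'$, if $G$ has an edge of sign $\sigma$ between $V_a$ and $V_{a'}$. Positive loops are omitted. Let $W_e$ be the sum of $|\cA_{ij}|$ over the edges of $G$ in the class $e$, and put
\[
b_e=\varepsilon_a-\sigma\varepsilon_{a'},\qquad r_e=\rank W_e,\qquad N=\diag(|V_1|,\dots,|V_s|).
\]
A \emph{reweighting} chooses an invertible $T_e\in\RR^{d\times d}$ for each $e\in E_\pi$ and replaces every $\cA_{ij}$ in the class $e$ by $T_e\cA_{ij}T_e^T$.
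\end{de}

A reweighting preserves the graph, the signs, the ranks of all $\cA_{ij}$ and $W_e$, and the EP. For the partition into singletons, the reweightings give all weights with the same signs and ranks.

Put $\bA=I_s\otimes A$ and $\bC=[\varepsilon_1,\dots,\varepsilon_m]\otimes C\in\RR^{sd\times mq}$. The next lemma is the reduction of \cite{pan,source}, with the signs kept in the quotient.

\begin{lemma}\label{l:quot}
Let $\pi$ be an EP and $L_\pi=\sum_{e\in E_\pi}N^{-1}b_eb_e^T\otimes W_e$. Then $LP_\pi=P_\pi L_\pi$ and
$\cW=P_\pi\langle\bA-(I_s\otimes F)L_\pi\mid\bC\rangle$.
\end{lemma}
\begin{proof}
If $x=P_\pi\zeta$ and $i\in V_a$, then $(Lx)_i=\sum_{a',\sigma}d^\sigma(i,V_{a'})(\zeta_a-\sigma\zeta_{a'})$ depends only on $a$. So $\im P_\pi$ is $L$-invariant, and the restriction of $L$ has matrix $(P_\pi^TP_\pi)^{-1}P_\pi^TLP_\pi=L_\pi$. The last claim follows from $\tilde M=P_\pi\bC$ and $(I_n\otimes X)P_\pi=P_\pi(I_s\otimes X)$.
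\end{proof}

Split each $e\in E_\pi$ into $r_e$ parallel \emph{channels} $f$, with $b_f=b_e$ and $W_e=\sum_fv_fv_f^T$. Let $\hat E$ be the set of all channels. For arbitrary $v_f\in\RR^d$ and $t_f\in\RR$ define
\[
\phi_f=N^{-1}b_f\otimes Fv_f,\qquad \psi_f=b_f\otimes v_f,\qquad \bA_t=\bA-\sum_{f\in\hat E}t_f\phi_f\psi_f^T,\qquad \cW_t=\langle\bA_t\mid\bC\rangle.
\]
The quotient system is the case in which all $t_f=1$. Define also
\[
\cS=\sum_{a\le m}\varepsilon_a\otimes S,\qquad
\cE=\langle\bA\mid\phi_f,\ f\in\hat E\rangle=\sum_{e\in E_\pi}N^{-1}b_e\otimes\langle A\mid FW_e\rangle,\qquad \cU=\cS+\cE.
\]
Since $\im(\bA_t-\bA)\subseteq\cE$, the space $\cE$ is $\bA_t$-invariant, and $\bA_t$ and $\bA$ agree modulo $\cE$. Therefore
\begin{equation}\label{e:mod}
\cW_t+\cE=\cU\quad\text{for all }v,t.
\end{equation}

\subsection{The upper bound}

For $J\subseteq E_\pi$, consider the graph with vertices $1,\dots,s$ and edge set $J$. Let $\alpha(J)$ be the number of its balanced components without a leader, and $\beta(J)$ the number of its balanced components with a leader. Define
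\begin{align}
\delta(w,\bar w)&=\max_{J\subseteq E_\pi}\Big(w\,\alpha(J)+\bar w\,\beta(J)-\sum_{e\notin J}r_e\Big),\label{e:delta}\\
\Delta&=m\dim(R+S)+(s-m)\dim R-\sum_\lambda\sum_{k\ge1}\delta(w_{\lambda k},\bar w_{\lambda k}).\label{e:Delta}
\end{align}
The sum is finite because $\delta(0,0)=0$. Taking $J=E_\pi$ shows that $\delta\ge0$, so $\Delta\le sd$.

\begin{lemma}\label{l:comp}
Let $X'\subseteq X$ be vector spaces and $\bar X=X/X'$. The quotient of $\bar X^m\oplus X^{s-m}$ by the image of $\sum_{e\in J}b_e\otimes X$ is isomorphic to $X^{\alpha(J)}\oplus\bar X^{\beta(J)}$. The isomorphism commutes with every operator on $X$ that preserves $X'$.
\end{lemma}
\begin{proof}
The quotient is $X^s$ modulo the relations $\varepsilon_a\otimes x=\sigma\varepsilon_{a'}\otimes x$ for $(a,a',\sigma)\in J$, and $\varepsilon_a\otimes X'=0$ for $a\le m$. The relations along a spanning tree of a component identify its copies of $X$ up to sign. The other edges add nothing if the component is balanced, and force $x=-x$ otherwise. If the component has a leader, the remaining copy is divided by $X'$.
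\end{proof}

For $X=\RR$ and $X'=0$ this is the familiar formula $\rank(b_e)_{e\in J}=s-\alpha(J)-\beta(J)$ of \cite{zas}. In the minima of Lemma~\ref{l:mat}, adding to $J$ a channel parallel to one already in $J$ lowers the value. Those minima may therefore be taken over sets of whole edges. In particular,
\begin{equation}\label{e:rho}
\delta(w,w)=sw-\rho(w).
\end{equation}

\begin{lemma}\label{l:open}
(i) $\dim\cU\le\Delta$ for all $v$, with equality for almost all $v$.

(ii) For all $v$, the algebraic multiplicity of $\lambda$ in $\bA|_\cE$ is at most $\ell_\lambda:=\sum_k\rho(w_{\lambda k})$.
\end{lemma}
\begin{proof}
The space $\cU$ lies in $(R+S)^m\oplus R^{s-m}$. The map $N\otimes I_d$ preserves this larger space, fixes $\cS$ and commutes with $\bA$. So the quotient of the larger space by $\cU$ is isomorphic to
\[
Z=Y/\langle\bA\mid y_f,\ f\in\hat E\rangle,\qquad Y=\bar R^m\oplus R^{s-m},
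\]
where $y_f$ is the class of $b_f\otimes Fv_f$. Fix $\lambda$ and $k$.

Let $J\subseteq E_\pi$. Divide $Y$ first by the image of $\sum_{e\in J}b_e\otimes R$, and then by the invariant subspace generated by the $y_f$ of the edges outside $J$. The result is a quotient of $Z$. By Lemmas~\ref{l:comp} and \ref{l:weyr}, $w_{\lambda k}(Z)\ge w_{\lambda k}\alpha(J)+\bar w_{\lambda k}\beta(J)-\sum_{e\notin J}r_e$. Hence
\begin{equation}\label{e:low}
w_{\lambda k}(Z)\ge\delta(w_{\lambda k},\bar w_{\lambda k})\quad\text{for all }v.
\end{equation}

For the reverse inequality, note that $Y^{[k]}=(\bar R^{[k]})^m\oplus(R^{[k]})^{s-m}$ and that $\bar R^{[k]}$ is a quotient of $R^{[k]}$. Since $R=\im F+\tau R$, the class of $\tau^{k-1}y_f$ ranges over the whole image of $b_f\otimes R^{[k]}$ as $v_f$ ranges over $\CC^d$. Apply Lemma~\ref{l:mat}(i), and Lemma~\ref{l:comp} with $X=R^{[k]}$. The largest rank of these classes is then $\dim Y^{[k]}-\delta(w_{\lambda k},\bar w_{\lambda k})$. This rank occurs for almost all real $v$, and for such $v$ Lemma~\ref{l:weyr} gives equality in \eqref{e:low}. Summing over the finitely many relevant pairs $(\lambda,k)$ proves (i).

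The proof of \eqref{e:low} also applies with $S$ replaced by $0$. With \eqref{e:rho} it gives $w_{\lambda k}(R^s/\cE)\ge sw_{\lambda k}-\rho(w_{\lambda k})$. Summing over $k$ proves (ii).
\end{proof}

Let $S^*$ be the smallest subspace that contains $\im C$ and is invariant under $A$ and under all blocks $F(L_\pi)_{aa'}$.

\begin{theorem}\label{t:bound}
Under Assumption~\ref{a:1}, every EP $\pi$ satisfies
\[
\cW\subseteq P_\pi\big(\cU\cap(S^*)^s\big)\qquad\text{and}\qquad\dim\cW\le\Delta.
\]
\end{theorem}
\begin{proof}
The space $(S^*)^s$ contains $\im\bC$ and is invariant under $\bA-(I_s\otimes F)L_\pi$. Now apply Lemma~\ref{l:quot}, \eqref{e:mod} and Lemma~\ref{l:open}(i).
\end{proof}

\begin{rmk}
The hypothesis of \cite[Theorem 1]{source} is that $AC=CQ_1$ and $F(L_\pi)_{aa'}C=CQ_{aa'}$ can be solved. This says that $S^*=\im C$, and the conclusion there is $\cW\subseteq P_\pi(\im C)^s$. Theorem~\ref{t:bound} contains that statement for the networks considered here. The further restriction to $\cU$ is what accounts for the ranks, the signs and the Jordan blocks.
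\end{rmk}

\begin{rmk}
No enumeration of subsets is needed in \eqref{e:delta}. Let $\mathsf M_0$ be the matroid of the vectors $b_f$, and $\mathsf M_1$ that of the same vectors with the leader coordinates deleted. By Lemma~\ref{l:comp}, their rank functions are $s-\alpha-\beta$ and $s-m-\alpha$. For $\bar w\le w$, the number $\delta(w,\bar w)$ is therefore $\bar ws+(w-\bar w)(s-m)$ minus the rank of the union of $\bar w$ copies of $\mathsf M_0$ and $w-\bar w$ copies of $\mathsf M_1$. Given the Jordan data, $\Delta$ is thus computable in polynomial time \cite[Ch.~42]{schrijver}.
\end{rmk}

\subsection{The choice of the feedback gain}

A channel measures along $v_f$ and acts along $Fv_f$. Whether this tie costs anything turns out to be a property of one agent. For $U\in\RR^{d\times j}$ put
\[
R_U=\langle A\mid FU\rangle,\qquad \mathcal H(U)=\big[U^TA^{i+i'}FU\big]_{i,i'=0}^{d-1},\qquad h_j=\sum_{\lambda,k}\min\{j,w_{\lambda k}\}.
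\]
By Lemma~\ref{l:weyr}, $\dim R_U\le h_j$. The Hankel matrix $\mathcal H(U)$ is the observability matrix of $(U^T,A)$ times the controllability matrix of $(A,FU)$. So it has rank $h_j$ if and only if $\dim R_U=h_j$ and $U^T$ annihilates no eigenvector of $A$ in $R_U$.

\begin{de}
The gain $K$ is \emph{regular} if, for each $j$ with $1\le j<g$, some $U\in\RR^{d\times j}$ satisfies $\rank\mathcal H(U)=h_j$. Almost every $U$ then does so.
\end{de}

\begin{lemma}\label{l:one}
The following hold for almost all $U\in\RR^{d\times j}$.

(i) $w_{\lambda k}(R_U)=\min\{j,w_{\lambda k}\}$ for all $\lambda$ and $k$.

(ii) Let $1\le j\le g_\lambda$, and suppose that $K$ is regular or $j=g_\lambda$. Then $\det\big(U^T(zI-A)^{-1}FU\big)$ has a pole of order exactly $\sum_k\min\{j,w_{\lambda k}\}$ at $z=\lambda$.
\end{lemma}
\begin{proof}
The columns of $\tau^{k-1}FU$ generically have rank $\min\{j,w_{\lambda k}\}$ in $R^{[k]}$. Lemma~\ref{l:weyr} then gives $\dim R/R_U\le\dim R-h_j$, so $\dim R_U\ge h_j$. It also gives $w_{\lambda k}(R_U)\le\min\{j,w_{\lambda k}\}$, and (i) follows.

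Let $A_U=A|_{R_U}$. By (i), $\ker(\lambda I-A_U)$ has dimension $j$. For almost all $U$, the map $U^T$ is injective on it. If $j<g_\lambda$, this follows from regularity. If $j=g_\lambda$, it holds because the kernel is the $\lambda$-eigenspace of $A|_R$, which does not depend on $U$. On $R_U\oplus\CC^j$ we have
\[
\det\begin{bmatrix}zI-A_U&FU\\-U^T&0\end{bmatrix}=\det(zI-A_U)\det\big(U^T(zI-A)^{-1}FU\big).
\]
Let $(x,u)$ lie in the kernel of the block matrix at $z=\lambda$. The map $FU$ sends $\CC^j$ onto the $j$-dimensional space $R_U/\tau R_U$, hence bijectively, so $u=0$. Then $x\in\ker(\lambda I-A_U)$ and $U^Tx=0$, so $x=0$. The left side is thus nonzero at $\lambda$, and (ii) follows from (i).
\end{proof}

\begin{pro}\label{p:reg}
(i) For every $K$, the gain $KT$ is regular for almost all $T\in\RR^{d\times d}$. Almost every gain is regular.

(ii) If $F+F^T\succ0$, and in particular if $B=K=I_d$, then $K$ is regular.
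\end{pro}
\begin{proof}
Fix $j<g$, and choose $U'\in\RR^{d\times j}$ of full column rank with $\dim R_{U'}=h_j$. The eigenspaces of $A$ in $R_{U'}$ have dimension at most $j$. So almost every $j$-tuple of real linear functionals is injective on each of them.

(i) Choose $U$ of full column rank with $U^T$ injective on these eigenspaces, and an invertible $T$ with $TU=U'$. Replacing $F$ by $FT$ leaves $R$ unchanged and gives $\rank\mathcal H(U)=h_j$. Since this matrix is polynomial in $T$, the same holds for almost all $T$. Next, $\im BK=\im B$ for almost all $K$, so these gains share the numbers $g$ and $h_j$. One of them is regular by the first claim. As $\mathcal H(U)$ is polynomial in $K$, almost all of them are.

(ii) Take $U=F^{-1}Z$, where the $j$ columns of $Z$ range over $R_{U'}$. Then $R_U\subseteq R_{U'}$, with equality for $Z=FU'$ and hence for almost all $Z$. We have $x^TF^{-T}x>0$ for real $x\ne0$, so the bilinear form $F^{-T}$ is nondegenerate on $R_{U'}$. The rows of $U^T=Z^TF^{-T}$ therefore range over all $j$-tuples of functionals on $R_{U'}$. Almost every $Z$ thus gives $\rank\mathcal H(U)=h_j$.
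\end{proof}

\subsection{Exactness of the bound}

By \eqref{e:mod}, what has to be shown is $\cE\subseteq\cW_t$. The first lemma below moves every mode in $\cE$ away from the spectrum of $A$. The second shows that all modes away from that spectrum are controllable.

\begin{lemma}\label{l:fixed}
Suppose that $K$ is regular, or that $r_e\ge g$ for all $e\in E_\pi$. Then, for almost all $(v,t)$, the operators $\bA_t|_\cE$ and $A$ have no common eigenvalue.
\end{lemma}
\begin{proof}
Fix an eigenvalue $\lambda$ of $A$. Define a matrix $H(z)$, indexed by the channels, by
\begin{equation}\label{e:H}
H_{ff'}=\psi_f^T(zI-\bA)^{-1}\phi_{f'}=(b_f^TN^{-1}b_{f'})\,v_f^T(zI-A)^{-1}Fv_{f'}.
\end{equation}
Let $H_\cI$ be its principal submatrix on $\cI\subseteq\hat E$. Since $\bA_t$ and $\bA$ agree modulo $\cE$,
\[
\chi(z):=\frac{\det(zI-\bA_t|_\cE)}{\det(zI-\bA|_\cE)}=\frac{\det(zI-\bA_t)}{\det(zI-\bA)}=\det\big(I+\diag(t)H\big)=\sum_{\cI\subseteq\hat E}\det H_\cI\prod_{f\in\cI}t_f.
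\]
The Laurent coefficient of $(z-\lambda)^{-\ell_\lambda}$ in $\chi$ is a polynomial in $(v,t)$. By Lemma~\ref{l:open}(ii), $\det(zI-\bA|_\cE)$ vanishes at $\lambda$ to order at most $\ell_\lambda$. So wherever this polynomial is nonzero, $\lambda$ is not an eigenvalue of $\bA_t|_\cE$. Different sets $\cI$ carry different monomials in $t$. It therefore suffices to find one $\cI$ and one $v$ for which $\det H_\cI$ has a pole of order exactly $\ell_\lambda$. If $g_\lambda=0$, then $\ell_\lambda=0$ and $\cI=\emptyset$ will do.

Otherwise take $\cI_1,\dots,\cI_{g_\lambda}$ from Lemma~\ref{l:mat}(iii), and let $\cI$ be their union. Put $n_j=|\cI_j|$ for $j\le g_\lambda$, and $n_{g_\lambda+1}=0$. Let $B_j$ have the columns $b_f$, $f\in\cI_j$. Then $\im B_{j+1}\subseteq\im B_j$. Indeed, a channel of $\cI_{j+1}$ outside $\im B_j$ could be moved to $\cI_j$, contradicting the definition of $\rho(j)$. So there are vectors $o_1,\dots,o_{n_1}$, orthonormal for the inner product $N^{-1}$, and invertible matrices $\Theta_j$ such that
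\[
B_j=[o_1,\dots,o_{n_j}]\,\Theta_j.
\]

Choose $u_1,\dots,u_{g_\lambda}\in\RR^d$ and set $v_f=u_j$ for $f\in\cI_j$. Put $\gamma_{jj'}=u_j^T(zI-A)^{-1}Fu_{j'}$, and let $\Gamma_j$ be the leading $j\times j$ submatrix of $(\gamma_{jj'})$. By \eqref{e:H}, $H_\cI=\Theta^TH'\Theta$, where $\Theta=\diag(\Theta_j)$ and $H'$ is indexed by the pairs $(j,i)$ with $i\le n_j$. The entry of $H'$ at $((j,i),(j',i'))$ is $\gamma_{jj'}$ if $i=i'$ and zero otherwise. Grouping the indices by $i$ makes $H'$ block diagonal, with $n_j-n_{j+1}$ blocks equal to $\Gamma_j$. Hence
\[
\det H_\cI=(\det\Theta)^2\prod_{j=1}^{g_\lambda}(\det\Gamma_j)^{n_j-n_{j+1}}.
\]

If all $r_e\ge g$, then $\rho(j)=j\rho(1)$ for $j\le g$, so only $j=g_\lambda$ has a nonzero exponent. Under either hypothesis, Lemma~\ref{l:one}(ii) therefore applies to every factor that occurs. For almost all $u_1,\dots,u_{g_\lambda}$, the order of the pole is
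\[
\sum_k\sum_{j=1}^{g_\lambda}(n_j-n_{j+1})\min\{j,w_{\lambda k}\}=\sum_k\sum_{j\le w_{\lambda k}}n_j=\sum_k\rho(w_{\lambda k})=\ell_\lambda.\qedhere
\]
\end{proof}

The next lemma is an instance of the input-reachability principle of \cite{cm,zz}. A direct proof is included.

\begin{lemma}\label{l:moving}
For almost all $(v,t)$, every uncontrollable eigenvalue of $(\bA_t,\bC)$ is an eigenvalue of $A$.
\end{lemma}
\begin{proof}
Consider first a pair $(A_0,C_0)$ and vectors $\phi,\psi$ with $\psi^T(zI-A_0)^{-1}C_0\not\equiv0$. We claim that, for all but finitely many $\theta$, every uncontrollable eigenvalue of $(A_0-\theta\phi\psi^T,C_0)$ is one of $(A_0,C_0)$. The matrix
\[
\begin{bmatrix}zI-A_0&C_0\\ \psi^T&0\end{bmatrix}
\]
has full row rank outside a finite set $\Omega$. If $\xi\ne0$ and $\xi^T[\lambda I-A_0+\theta\phi\psi^T,\ C_0]=0$, then $(\xi^T,\theta\xi^T\phi)$ annihilates it at $z=\lambda$, so $\lambda\in\Omega$. If $\lambda\in\Omega$ and $[\lambda I-A_0,\ C_0]$ has full row rank, then that rank is lost for only finitely many $\theta$. This proves the claim.

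Since $F\ne0$ and $C\ne0$, almost every $v$ satisfies
\begin{equation}\label{e:nz}
v_f^T(zI-A)^{-1}Fv_{f'}\not\equiv0\quad(f\ne f'),\qquad v_f^T(zI-A)^{-1}C\not\equiv0.
\end{equation}
Fix such a $v$. Order the channels by the distance in $G/\pi$ from the leaders to their nearer end. For a channel $h$, put $\bA_{<h}=\bA-\sum_{f<h}t_f\phi_f\psi_f^T$. Let $f_1,\dots,f_l$ be a shortest path from the set of leaders to the nearer end of $h$, starting at leader $a$. All its channels precede $h$.

Expand $\psi_h^T(zI-\bA_{<h})^{-1}(\varepsilon_a\otimes C)$ in powers of $t$. The coefficient of $t_{f_1}\cdots t_{f_l}$ is a sum over the orderings of the path channels. Only $f_1$ meets $a$, and $H_{ff'}=0$ for channels without a common end. So the only surviving term is
\[
(-1)^lH_{hf_l}H_{f_lf_{l-1}}\cdots H_{f_2f_1}\,(b_{f_1}^T\varepsilon_a)\,v_{f_1}^T(zI-A)^{-1}C.
\]
For $l=0$ it is $(b_h^T\varepsilon_a)v_h^T(zI-A)^{-1}C$. Consecutive channels in $f_1,\dots,f_l,h$ share exactly one vertex, so the term is nonzero by \eqref{e:H} and \eqref{e:nz}. Hence $\psi_h^T(zI-\bA_{<h})^{-1}\bC\not\equiv0$ for almost all $(t_f)_{f<h}$.

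Now start from $(\bA,\bC)$ and add the channels in order, applying the claim at each step. The exceptional sets are semialgebraic, hence measurable, and they are null by Fubini's theorem.
\end{proof}

\begin{theorem}\label{t:exact}
Let Assumption~\ref{a:1} hold and let $\pi$ be an EP. Suppose that one of the following holds:

(a) $K$ is regular;

(b) $r_e\ge g$ for all $e\in E_\pi$, as is the case for definite weights;

(c) $\Delta=sd$.

\noindent Then, for almost all reweightings,
\[
\cW=P_\pi\,\cU\qquad\text{and}\qquad\dim\cW=\Delta.
\]
\end{theorem}
\begin{proof}
We first show that $\cW_t=\cU$ for almost all $(v,t)$.

Assume (a) or (b), and consider the operator induced by $\bA_t$ on $\cU/\cW_t$. Its eigenvalues are uncontrollable, so by Lemma~\ref{l:moving} they are eigenvalues of $A$. By \eqref{e:mod}, $\cU/\cW_t$ is a quotient of $\cE$, so by Lemma~\ref{l:fixed} they are not. Hence $\cU/\cW_t=0$.

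Assume (c). Then $R=\RR^d$, because $s>m$. By Lemma~\ref{l:moving}, it suffices to find, for each eigenvalue $\lambda$ of $A$, one $(v,t)$ for which $[\lambda I-\bA_t,\ \bC]$ has full row rank. Let the columns of $X$ and $\Xi$ be bases of $\ker(\lambda I-A)$ and $\ker(\lambda I-A^T)$. Both $X^T$ and $\Xi^TF$ map $\CC^d$ onto $\CC^{g_\lambda}$, the second because $(A,F)$ is controllable. Put
\[
\bar\phi_f=N^{-1}b_f\otimes\Xi^TFv_f,\qquad\bar\psi_f=b_f\otimes X^Tv_f.
\]
A subfamily of either family is generically independent exactly when the corresponding vectors $b_f\otimes c_f$ are independent for some $c_f\in\CC^{g_\lambda}$. So we can fix $v$ such that the two families have the same independent sets and, by Lemma~\ref{l:open}, $\cU=\RR^{sd}$. Let $\cI$ be a maximal independent set, and put $t_f=1$ on $\cI$ and $t_f=0$ elsewhere.

Suppose that $\xi^T(\lambda I-\bA_t)=0$ and $\xi^T\bC=0$. Multiplying the first equation by $I_s\otimes X$ gives $\sum_{f\in\cI}(\xi^T\phi_f)\bar\psi_f^T=0$, so $\xi^T\phi_f=0$ for $f\in\cI$. Then $\xi^T\bA=\lambda\xi^T$, so $\xi=(I_s\otimes\Xi)\eta$ for some $\eta$, and $\xi^T\phi_f=\eta^T\bar\phi_f$ for all $f$. The $\bar\phi_f$ with $f\in\cI$ span the others, so $\xi^T\phi_f=0$ for all $f$. Thus $\xi$ annihilates $\cU$, and $\xi=0$.

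In each case $\cW_t=\cU$ and $\dim\cU=\Delta$ for almost all $(v,t)$. By Fubini's theorem there is a $t$ with positive entries for which this holds for almost all $v$. Replacing $v_f$ by $\sqrt{t_f}\,v_f$, we may take all $t_f=1$. Finally, a reweighting multiplies the $r_e$ independent vectors $v_f$ of an edge $e$ by $T_e$. The resulting linear map from $(T_e)$ to $(v_f)$ is onto, so the preimage of a null set is null. Lemma~\ref{l:quot} completes the proof.
\end{proof}

\begin{rmk}
The $T_e$ may be taken arbitrarily close to $I_d$. Under (a), (b) or (c), every network is thus a limit of networks that attain $\Delta$ and have the same graph, signs, ranks and EP. No smaller bound can be expressed in these data and the agent matrices.
\end{rmk}

Regularity is also necessary if the bound is to be attained on every graph.

\begin{theorem}\label{t:conv}
Suppose that $K$ is not regular. Then there are an integer $j$ and a star, with its center as the only leader and the partition into singletons, such that $\dim\cW<\Delta$ for all positive semidefinite weights of rank $j$.
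\end{theorem}
\begin{proof}
Let regularity fail at $j$. Take more than $d(d+q)$ leaves, and write $W_e=U_eU_e^T$ with $U_e\in\RR^{d\times j}$. For almost all $(U_e)$ we have $\dim R_{U_e}=h_j$ for every $e$. Each $R_{U_e}$ then contains an eigenvector $x_e$ of $A$ with $U_e^Tx_e=0$. More than $d+q$ of these belong to one eigenvalue $\lambda$.

Using only those edges, form the vectors $\sum_ec_eb_e\otimes x_e$ with $\sum_ec_ex_e=0$. They fill a subspace of $\cU$ of dimension greater than $q$. Each vanishes at the center and equals $-c_ex_e$ at the leaf of $e$. So it lies in $\ker L$, and hence in $\ker(\lambda I-\tilde L)$. But $\cW$ is generated by $q$ vectors, so its eigenspaces have dimension at most $q$ by Lemma~\ref{l:weyr}. Therefore $\dim\cW<\dim\cU\le\Delta$ for almost all $(U_e)$. Since the generic rank of the controllability matrix is its largest rank, $\dim\cW<\Delta$ for all $(U_e)$.
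\end{proof}

The next two consequences need no regularity.

\begin{co}\label{c:def}
Let Assumption~\ref{a:1} hold, let $\pi$ be an EP, and let $r_e\ge g$ for all $e\in E_\pi$. Put $\mathcal X=(R+S)^m\oplus R^{s-m}$. For almost all reweightings,
\[
\cW=\begin{cases}
P_\pi\mathcal X,&G/\pi\text{ unbalanced},\\
P_\pi\{\zeta\in\mathcal X:\ \sum_a\varsigma_a|V_a|\zeta_a\in S\},&G/\pi\text{ balanced with vertex signs }\varsigma_a.
\end{cases}
\]
\end{co}
\begin{proof}
Let $\bar w\le w\le g$. Adding an edge $e$ to $J$ lowers $w\alpha(J)+\bar w\beta(J)$ by at most $w\le r_e$, so $J=E_\pi$ is optimal in \eqref{e:delta}. Thus $\Delta=\dim\mathcal X$ in the unbalanced case, and $\Delta=\dim\mathcal X-\dim\bar R$ in the balanced case. The displayed space has this dimension. It contains $P_\pi\cU$, because $\varsigma^Tb_e=0$ in the balanced case. Apply Theorem~\ref{t:exact}(b).
\end{proof}

\begin{co}\label{c:iff}
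Under Assumption~\ref{a:1}, prescribe a sign and a rank $1\le r_e\le d$ for each edge of $G$. Some semidefinite weights with these signs and ranks make system \eqref{e:sys} controllable if and only if $(A,BK)$ is controllable and
\[
\sum_{e\notin J}r_e\ \ge\ \alpha(J)\big(d-\rank(\lambda I-A)\big)+\beta(J)\big(d-\rank[\lambda I-A,\ C]\big)
\]
for every eigenvalue $\lambda$ of $A$ and every $J\subseteq E$. In that case almost all such weights do.
\end{co}
\begin{proof}
Use the partition into singletons. By Theorems~\ref{t:bound} and \ref{t:exact}(c), the condition is $\Delta=nd$. This means that $R=\RR^d$ and that all $\delta(w_{\lambda k},\bar w_{\lambda k})$ vanish. The function $\delta$ is nondecreasing in both arguments, so only $k=1$ matters. The two brackets are $w_{\lambda1}$ and $\bar w_{\lambda1}$.
\end{proof}

\begin{rmk}
If all edges are positive, the choice $J=E$ forces $(A,C)$ to be controllable. Merge the leaders into one vertex and replace each edge by $r_e$ parallel copies. By the theorem of Tutte and Nash-Williams \cite[Ch.~51]{schrijver}, the remaining inequalities say that this graph has $g$ edge-disjoint spanning trees. Here $g$ is the largest geometric multiplicity of an eigenvalue of $A$. On an unbalanced graph, $(A,C)$ need not be controllable.
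\end{rmk}

\section{Switching Topologies and the Union Graph}

Let the topology switch among undirected graphs $G_1,\dots,G_\kappa$ with system matrices $\tilde L_1,\dots,\tilde L_\kappa$ and fixed leaders. The controllable set $\mathcal C$ is the smallest subspace that contains $\im\tilde M$ and is invariant under every $\tilde L_i$ \cite{sgl}. The union system is $(\sum_i\tilde L_i,\tilde M)$, and its controllable subspace is denoted by $\cW^*$. It is shown in \cite{source} that controllability of the union system implies that of the switched system, and that the converse can fail. The failure turns out to be exceptional.

For a common EP $\pi$, let $E_\pi$ be the disjoint union of the edge sets of the $G_i/\pi$. Define $\cU$, $\Delta$ and reweightings with this edge set.

\begin{theorem}\label{t:sw}
Suppose that the union of the $G_i$ is connected, $F\ne0$, $C\ne0$, and $\pi$ is an EP of every $G_i$. Then $\cW^*\subseteq\mathcal C\subseteq P_\pi\cU$ and $\dim\mathcal C\le\Delta$. Under (a), (b) or (c) of Theorem~\ref{t:exact}, the three spaces coincide and have dimension $\Delta$ for almost all reweightings.

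Moreover, whether or not $K$ is regular, for almost all weights with prescribed signs and ranks the switched system is controllable if and only if the union system is.
\end{theorem}
\begin{proof}
The space $P_\pi\cU$ contains $\im\tilde M$ and is invariant under each $\tilde L_i$. The space $\mathcal C$ is invariant under their sum. This gives the inclusions. The matrix $\kappa^{-1}\sum_i\tilde L_i$ has a quotient of the form studied in Section 4, with edge set $E_\pi$ and weights $W_e/\kappa$. The proofs there allow parallel edges, so Lemma~\ref{l:open} and Theorem~\ref{t:exact} apply to it.

For the last claim, use the partition into singletons. If $\Delta<nd$, neither system is ever controllable. If $\Delta=nd$, both are controllable for almost all weights, by (c).
\end{proof}

\section{Observability Analysis}

Let the leaders be measured through the output $\tilde M^Tx$. The observability matrix has rank $\dim\langle\tilde L^T\mid\tilde M\rangle$. Let $\Delta^o$ be the number \eqref{e:Delta} computed for $(A^T,I_d,C)$ in place of $(A,F,C)$.

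\begin{theorem}\label{t:obs}
Let Assumption~\ref{a:1} hold, let $\pi$ be an EP, and let $(A,BK)$ be controllable. Then the observability matrix has rank at most $\Delta^o$. Under (a) or (b) of Theorem~\ref{t:exact}, equality holds for almost all reweightings.
\end{theorem}
\begin{proof}
Since $L$ is symmetric, Lemma~\ref{l:quot} gives
\[
\tilde L^TP_\pi=P_\pi\Big(I_s\otimes A^T-\sum_f(N^{-1}b_f\otimes v_f)(b_f\otimes Fv_f)^T\Big).
\]
This is the setting of Section 4 with $A^T$, $\phi_f=N^{-1}b_f\otimes v_f$ and $\psi_f=b_f\otimes Fv_f$. Identity \eqref{e:mod} holds for any $\psi_f$, and Lemma~\ref{l:open} applies to $(A^T,I_d,C)$. This proves the bound.

The matrix \eqref{e:H} is replaced by its transpose, so $\chi$ is unchanged. The numbers $\ell_\lambda$ are unchanged too, since $R=\RR^d$ and $A^T$ is similar to $A$. Thus Lemma~\ref{l:fixed} remains valid. In Lemma~\ref{l:moving}, the second condition of \eqref{e:nz} becomes $C^T(zI-A)^{-1}Fv_f\not\equiv0$. It holds for almost all $v_f$, because $(A,F)$ is controllable and $C\ne0$. The proof of Theorem~\ref{t:exact} for (a) and (b) now applies.
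\end{proof}

\section{Examples}

Agent 1 is the only leader in all examples. The partition is into singletons unless another is named.

\begin{exm}
Take any tree with weights of rank one, $A=0$ and $B=K=C=I_d$. Then $\delta(d,0)=(d-1)(n-1)$ and $\Delta=d+n-1$. The gain is regular, so this is the dimension for almost all weights. The bound of \cite{pan,source} is $nd$.
\end{exm}

\begin{exm}
Take the cycle with positive edges $12,13,24,34$ of rank one, $B=K=C=I_3$ and
\[
A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
Here $w_{01}=2$, $w_{02}=1$ and $\bar R=0$. We find $\delta(2,0)=2$ and $\delta(1,0)=0$, so the generic dimension is $10$, against the earlier bound $12$. If $\cA_{12}=\cA_{13}$ and $\cA_{24}=\cA_{34}$, then $\{\{1\},\{2,3\},\{4\}\}$ is an EP, and the generic dimension is $7$, against $9$. If instead the weights are free and two of them have rank two, there are two edge-disjoint spanning trees, and almost all weights give controllability.
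\end{exm}

\begin{exm}
Take a triangle with definite weights, $A=0$, $B=K=I_d$ and $d\ge2$, and let $C$ be one nonzero column. For generic weights the matrix $Q$ of \cite{source} does not exist. By Corollary~\ref{c:def}, the generic dimension is $2d+1$ if all edges are positive. It is $3d$ if exactly one edge is negative, so that one scalar input then controls the whole network.
\end{exm}

\begin{exm}
Let $A=0$, $B=C=I_2$, and let $K$ be the rotation by a right angle. Then $u^TFu=0$ for all $u$, and $K$ is not regular. On a star with center $1$ and $\nu$ weights $v_ev_e^T$, we have $\Delta=\nu+2$. Starting from rest, the leaf of $e$ has state $Kv_ev_e^T\int x_1$. The whole state is thus a linear function of $x_1$ and $\int x_1$, and $\dim\cW\le4$ for every $\nu$. This illustrates Theorem~\ref{t:conv}.
\end{exm}

\section{Conclusion}

For identical linear agents on connected undirected matrix-weighted signed graphs, with nonzero coupling and input matrices, the equitable partition bound was replaced by the number $\Delta$ in \eqref{e:Delta}. This number bounds the controllable dimension for all weights. It is the generic dimension on every graph exactly when the gain is regular, and for every gain when the weights are definite. A necessary and sufficient condition for generic controllability followed, along with versions for switching topologies with a common EP and for the observability of networks of controllable agents. Directed graphs and heterogeneous agents were not treated. The exact dimension also remains open when the gain is not regular, some $r_e$ is smaller than $g$, and $\Delta<sd$.

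\begin{thebibliography}{99}
\bibitem{tanner} H. G. Tanner, On the controllability of nearest neighbor interconnections, Proc. 43rd IEEE CDC (2004) 2467--2472.
\bibitem{rahmani} A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, SIAM J. Control Optim. 48 (2009) 162--186.
\bibitem{zcc} S. Zhang, M. Cao, M. K. Camlibel, Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents, IEEE Trans. Automat. Control 59 (2014) 745--750.
\bibitem{pan} L. Pan, H. Shao, M. Mesbahi, Y. Xi, D. Li, On the controllability of matrix-weighted networks, arXiv:2001.04035 (2020).
\bibitem{source} L. Zhao, Z. Ji, Y. Liu, C. Lin, Controllability and observability of linear multi-agent systems over matrix-weighted signed networks, arXiv:2204.00995 (2022).
\bibitem{zhao26} L. Zhao, On the strong structural controllability of matrix-weighted networks, arXiv:2607.27852 (2026).
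\bibitem{lan} J. Lan, X. Zhao, Fault-tolerant controllability of matrix-weighted networks under interaction-component failures, arXiv:2612.19479 (2026).
\bibitem{hosoe} S. Hosoe, Determination of generic dimensions of controllable subspaces and its application, IEEE Trans. Automat. Control 25 (1980) 1192--1196.
\bibitem{cm} J. P. Corfmat, A. S. Morse, Structurally controllable and structurally canonical systems, IEEE Trans. Automat. Control 21 (1976) 129--131.
\bibitem{zz} Y. Zhang, T. Zhou, Structural controllability of a networked dynamic system with LFT parameterized subsystems, arXiv:1806.03479 (2018).
\bibitem{zxgz} Y. Zhang, Y. Xia, H. Gao, G. Zhang, Structural controllability of undirected diffusive networks with vector-weighted edges, arXiv:2003.03981 (2020).
\bibitem{zxz} Y. Zhang, Y. Xia, D. Zhai, Structural controllability of networked relative coupling systems, arXiv:1911.06450 (2019).
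\bibitem{lovasz} L. Lov\'asz, Flats in matroids and geometric graphs, in: Combinatorial Surveys, Academic Press, 1977, 45--86.
\bibitem{whiteley} W. Whiteley, The union of matroids and the rigidity of frameworks, SIAM J. Discrete Math. 1 (1988) 237--255.
\bibitem{md} J. Moro, F. M. Dopico, Low rank perturbation of Jordan structure, SIAM J. Matrix Anal. Appl. 25 (2003) 495--506.
\bibitem{rado} R. Rado, A theorem on independence relations, Quart. J. Math. 13 (1942) 83--89.
\bibitem{schrijver} A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
\bibitem{dds} J. A. Dias da Silva, On the $\mu$-colorings of a matroid, Linear Multilinear Algebra 27 (1990) 25--32.
\bibitem{zas} T. Zaslavsky, Signed graphs, Discrete Appl. Math. 4 (1982) 47--74.
\bibitem{sgl} Z. Sun, S. S. Ge, T. H. Lee, Controllability and reachability criteria for switched linear systems, Automatica 38 (2002) 775--786.
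\end{thebibliography}

\end{document}
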